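# Regret minimization for multi-armed bandits with discontinuous risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits whose arms are ranked by a known, possibly discontinuous, risk measure. For functions of the mean and the variance, Zimin, Ibsen-Jensen and Chatterjee (2014) obtained logarithmic regret when all arms lie away from the discontinuities, and left the general case open. We determine the optimal growth rate of regret for every Borel risk measure on a regular class of distributions. Call a function a *surrogate* if it preserves all strict comparisons made by the risk measure. Sublinear regret is attainable if and only if some surrogate is of Baire class one, and the regret can then be made arbitrarily close to logarithmic. Logarithmic regret is attainable if and only if some surrogate is lower semicontinuous, and a lower confidence bound rule then attains it. In particular, the Dirichlet function of the mean is learnable, as Zimin et al. suggested, but not with logarithmic regret. The criterion for sublinear regret extends to all Borel functionals of densities with finite entropy. We also show that every law-invariant coherent risk measure of bounded losses admits logarithmic regret.

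**Keywords:** Risk-aware bandits · discontinuous objectives · regret minimization

## 1 Introduction

In the classical multi-armed bandit (MAB) problem, arms are compared through their means. Many applications call for some other function of the arm distribution, which we call a *risk measure*. Such functions are often discontinuous. A rule that disqualifies any treatment whose variance is too large, for example, jumps at the cutoff. Accurate estimates of the mean and the variance then need not give an accurate estimate of the risk.

Zimin et al. (2014) asked which functions $f$ of the mean and the variance can be optimized with small regret. They proved logarithmic bounds when $f$ is continuous near every arm, and gave a discontinuous example on which they argued that optimism fails. Their closing section raises the following questions. Is the continuity assumption needed, and can even the Dirichlet function of the mean be learned? What lower bounds hold in general? Can the theory reach coherent risk measures, and eventually general functionals?

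Our starting point is the Con-LCB algorithm of Kagrecha et al. (2020) for constrained MABs. It regards an arm as feasible until the data refute this, and plays the most promising such arm. Its regret is logarithmic even when the best arm lies exactly on the constraint boundary, where feasibility can never be confirmed. The reason is that the algorithm only needs to *refute* inferior arms. In topological terms, it uses lower semicontinuity of the objective, and never continuity.

We show that this mechanism accounts for every case of logarithmic regret, provided the learner may first break the ties in $f$. If any policy has logarithmic regret, then the ties can be broken so that the objective becomes lower semicontinuous. We prove a parallel statement for sublinear regret, with Baire class one in place of lower semicontinuity. The main work lies in these two converses. They do not follow from the usual instance-wise lower bound, which is vacuous for the Dirichlet function.

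Section 2 sets up the model. Section 3 gives the algorithms and Section 4 the converses. Section 5 treats general functionals, and Section 6 returns to the examples of Zimin et al. The proofs are in the appendices.

**Related literature:** Cassel et al. (2018), Prashanth and Bhat (2022) and Chang and Tan (2022) give guarantees for broad families of risk measures under continuity assumptions. Particular discontinuous objectives have been handled individually, including quantiles (Szörényi et al., 2015), constraints (Kagrecha et al., 2020) and satisficing (Michel et al., 2023). Instance-wise lower bounds go back to Lai and Robbins (1985) and Burnetas and Katehakis (1996). We know of no earlier necessary and sufficient condition on the objective for either sublinear or logarithmic regret.

In hypothesis testing, Cover (1973) studied whether a mean is rational. Dembo and Peres (1994) characterized discernible hypotheses through $F_\sigma$ sets; see Boeken et al. (2026) for recent extensions. From Dembo and Peres we borrow the extraction of $F_\sigma$ sets from a statistical procedure, and the approximation of tests by continuous ones. Our surrogates are assembled in the manner of Urysohn's lemma and of utility representation theorems (Rader, 1963). Condition (L1) below is the weak continuity of Campbell and Walker (1990). Regret that is only slightly worse than logarithmic arises, for other reasons, in Kleinberg and Slivkins (2010) and Ashutosh et al. (2021).

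## 2 Problem formulation

There are $K\ge2$ arms. An instance is a tuple $\nu\in\mathcal C^K$, where $\mathcal C$ is a known class of distributions. A map $g:\mathcal C\to X$ assigns to each distribution its *attributes*, which lie in a $\sigma$-compact metric space $(X,d)$. We write $\theta_k=g(\nu(k))$. The risk measure is a known Borel function $f:X\to\mathbb R$, and arm $k$ is optimal if it minimizes $f(\theta_k)$.

**Regret:** A policy may be randomized and may depend on the horizon $T$. With $N_k(T)$ denoting the number of pulls of arm $k$, let
$$R_T=\sum_{k\text{ non-optimal}}\mathbb E[N_k(T)].$$
Weighting the terms by the gaps in $f$, as Zimin et al. do, changes $R_T$ by at most an instance-dependent factor.

Regret is *bounded*, *logarithmic* or *sublinear* if, on every instance, $R_T$ is $O(1)$, $O(\log T)$ or $o(T)$ respectively. Constants may depend on the instance. We say that *nearly logarithmic* regret is attainable if, for every positive function $\omega(T)\to\infty$, some policy has $R_T=O(\omega(T)\log T)$ on every instance.

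**Concentration:** Throughout, we assume that there are constants $a>0$, $c\ge1$ and estimators $\hat g_n$, based on $n$ i.i.d. samples, such that
$$\Pr\nolimits_F\big(d(\hat g_n,g(F))\ge\Delta\big)\le c\,e^{-an\Delta^2}\qquad(F\in\mathcal C,\ \Delta>0).\tag{1}$$
We take $\hat g_n$ to have values in a countable dense subset of $X$, which makes our policies measurable. This is no restriction, even for an estimator with values in a larger metric space. Moving it to a point of the subset that is nearest up to $n^{-1/2}$ changes only $a$ and $c$.

**Regular classes:** The lower bounds require nearby attributes to be hard to distinguish. We call $\mathcal C$ *regular* if it contains a family $(F_x)_{x\in X}$ such that $g(F_x)=x$ and, for every $x$,
$$\mathrm{KL}(F_x,F_y)\to0\quad\text{as }y\to x.$$
It is *strongly regular* if, in addition, all these divergences are finite.

For example, the $1$-subGaussian distributions on $\mathbb R^D$, with the mean vector as attribute, are strongly regular. The class of all distributions on a finite alphabet, with $g$ the identity, is regular. The mean–variance model is treated in Section 6.

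**Surrogates:** A function $h:X\to\mathbb R$ is a *surrogate* for $f$ if
$$f(x)<f(y)\ \Longrightarrow\ h(x)<h(y).$$
Thus $h$ may break ties in $f$, and an arm that is optimal for $h$ is optimal for $f$. After composing with $\arctan$, we may assume that $h$ is bounded.

A set is $F_\sigma$ if it is a countable union of closed sets. A function $h$ is *lower semicontinuous* (l.s.c.) if all sets $\{h\le t\}$ are closed. It is of *Baire class one* if it is a pointwise limit of continuous functions. Equivalently, all sets $\{h<t\}$ and $\{h>t\}$ are $F_\sigma$ (Kechris, 1995, Section 24). Semicontinuous functions are of Baire class one.

## 3 Regret minimization via surrogates

The results of this section use only (1). Our main algorithm, Sur-LCB, scores each arm by the smallest surrogate value that its data leave plausible.

> **Algorithm 1** Sur-LCB$(T,K,h)$
>
> 1. Set $\rho(n)=\sqrt{\log(cT^2)/(an)}$, and pull every arm once.
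> 2. For $t=K+1,\dots,T$, with $n_k=N_k(t-1)$, pull an arm that minimizes
> $$\mathrm L(k)=\inf\{h(x):\ d(x,\hat g_{n_k}(k))\le\rho(n_k)\}.$$

Let $h^*=\min_k h(\theta_k)$. The *margin* of a non-optimal arm $k$ is
$$\delta(k)=\sup\Big\{\delta\ge0:\ \inf_{d(x,\theta_k)\le\delta}h(x)>h^*\Big\}.$$

**Theorem 1.** *Let $h$ be an l.s.c. surrogate for $f$. Every non-optimal arm $k$ has $\delta(k)>0$, and under Sur-LCB,*
$$\mathbb E[N_k(T)]\le\frac{4\log(cT^2)}{a\,\delta^2(k)}+3.$$

Two features of this result are worth noting.

- Any arm, optimal or not, may lie on a discontinuity of $f$ or of $h$.
- Con-LCB is a special case. For attributes $(g_0,g_1)$ and threshold $\tau$, take $h=\arctan g_0$ when $g_1\le\tau$, and $h=\pi+\arctan g_1$ otherwise. With rectangular confidence regions, the two selection rules coincide.

A much weaker property of the surrogate suffices for a slightly larger regret.

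**Theorem 2.** *If $f$ has a surrogate of Baire class one, then nearly logarithmic regret is attainable.*

When $f$ only separates acceptable arms from unacceptable ones, one can keep an arm until its acceptability is refuted.

**Theorem 3.** *If $f$ is of Baire class one and takes at most two values, then bounded regret is attainable.*

## 4 Information theoretic lower bounds

Each of Theorems 1–3 has a converse.

**Theorem 4.** *Let $\mathcal C$ be regular, and suppose that some policy has logarithmic regret. Then:*

- *(L1) if $f(x)<f(y)$, then $y$ is not in the closure of $\{f<f(x)\}$;*
- *(L2) for every $x$, the set $\{f\le f(x)\}$ is $F_\sigma$.*

*These two conditions imply that $f$ has an l.s.c. surrogate.*

Condition (L1) is the familiar local requirement: an arbitrarily small perturbation must not let an inferior arm overtake the best one. Condition (L2) is global. To obtain it, we fix a reference arm and use the number of times it is pulled as a test of the constraint $f\le f(x)$ on the competing arms.

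**Theorem 5.** *Let $\mathcal C$ be regular. If $f$ has no surrogate of Baire class one, then every policy has an instance with $\limsup_T R_T/T\ge1/2$.*

**Theorem 6.** *Let $\mathcal C$ be strongly regular. If some policy has $R_T=o(\log T)$ on every instance, then $f$ is of Baire class one and takes at most two values.*

Together, these results give the following characterization.

**Corollary 1.** *Let $\mathcal C$ be regular and let $f$ be Borel.*

1. *Sublinear regret is attainable if and only if $f$ has a surrogate of Baire class one. In that case nearly logarithmic regret is attainable.*
2. *Logarithmic regret is attainable if and only if $f$ has an l.s.c. surrogate.*
3. *If $\mathcal C$ is strongly regular, then bounded regret is attainable if and only if $f$ is of Baire class one and takes at most two values.*

We draw three conclusions.

- If any policy has logarithmic regret, then so does Sur-LCB with a suitable surrogate.
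- No risk measure has an optimal instance-dependent rate such as $\log^2T$ or $\sqrt T$.
- The attainable rate does not depend on $K$.

## 5 General functionals of the arm distribution

We now let the attribute be the distribution itself. Take $X=\mathcal C$ to be a class of distributions on $[0,1]$, with the Wasserstein-1 distance, which metrizes weak convergence. This distance is at most the uniform distance between distribution functions, so (1) follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

**Theorem 7.**

*(a) On the class of all distributions on $[0,1]$, every real-valued law-invariant convex risk measure admits logarithmic regret. In particular, every law-invariant coherent risk measure does.*

*(b) Let $\mathcal C$ consist of all distributions on $[0,1]$ that have a density $p$ with $\int p\log p<\infty$, and let $f:\mathcal C\to\mathbb R$ be Borel. If $f$ has a surrogate of Baire class one for the weak topology, then nearly logarithmic regret is attainable. Otherwise every policy has an instance with $\limsup_T R_T/T\ge1/2$.*

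Part (a) makes no continuity assumption. Part (b) needs an additional argument, because weak convergence does not imply convergence in KL divergence on this class.

## 6 Mean–variance examples

In the model of Zimin et al., the arms are distributions on $[0,1]$ and $g=(m,v)$ consists of the mean and the variance.

**Corollary 2.** *Parts 1 and 2 of Corollary 1 hold for the class of all distributions on $[0,1]$ other than point masses, with*
$$X=\{(m,v):\ 0<m<1,\ 0<v\le m(1-m)\}.$$
*Part 3 holds as well if the Bernoulli distributions are also removed.*

Table 1 gives the rates for some specific risk measures. These rates hold on the class of *all* distributions on $[0,1]$, including point masses. The threshold satisfies $0<\tau<1/4$.

**Table 1.** Optimal growth of regret.

| | $f(m,v)$ | Optimal regret |
|---|---|---|
| 1 | $\mathbf 1_{\mathbb Q}(m)$ | nearly logarithmic, but not logarithmic |
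| 2 | $1-\mathbf 1_{\mathbb Q}(m)$ | logarithmic |
| 3 | $m+\mathbf 1_{\mathbb Q}(m)$ | linear |
| 4 | $m\mathbf 1\{v<\tau\}+\mathbf 1\{v\ge\tau\}$ | nearly logarithmic, but not logarithmic |
| 5 | $m\mathbf 1\{v\le\tau\}+\mathbf 1\{v>\tau\}$ | logarithmic |
| 6 | $\mathbf 1\{(m,v)=(0.5,0.1)\}$ | bounded |

Row 1 answers the question about the Dirichlet function. Here, whenever an instance has a non-optimal arm, no distribution is strictly better than its optimal arm. The Lai–Robbins bound is therefore zero, and yet logarithmic regret is impossible.

Row 4 is the threshold variance problem of Zimin et al. Row 5 shows that the rate changes when the inequality in the constraint is made non-strict.

Row 6 is their example against optimism. (Its remaining branch requires $v\ge0.5$, which cannot occur on $[0,1]$.) Optimism does succeed once ties are broken, since $-d(\cdot,(0.5,0.1))$ is a continuous surrogate.

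## 7 Concluding remarks

On a regular class, the growth rate of regret is decided by how regular the risk measure can be made by breaking ties and relabelling values. The sufficient conditions need only concentration of the estimators.

Our converse for logarithmic regret uses regularity. It therefore gives no exact criterion for arbitrary functionals on all distributions on $[0,1]$, and the converses do not constrain a mean–variance objective at zero variance. We have also not addressed optimal constants or the cost of computing a surrogate.

## References

- Ashutosh K, Nair J, Kagrecha A, Jagannathan K (2021). Bandit algorithms: letting go of logarithmic regret for statistical robustness. AISTATS.
- Boeken P, Skapinakis E, Genin K, Mooij JM (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
- Burnetas AN, Katehakis MN (1996). Optimal adaptive policies for sequential allocation problems. Adv. Appl. Math. 17.
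- Campbell DE, Walker M (1990). Maximal elements of weakly continuous relations. J. Econ. Theory 50.
- Cassel A, Mannor S, Zeevi A (2018). A general approach to multi-armed bandits under risk criteria. COLT.
- Chang JQL, Tan VYF (2022). A unifying theory of Thompson sampling for continuous risk-averse bandits. AAAI.
- Cover TM (1973). On determining the irrationality of the mean of a random variable. Ann. Statist. 1.
- Dembo A, Peres Y (1994). A topological criterion for hypothesis testing. Ann. Statist. 22.
- Jouini E, Schachermayer W, Touzi N (2006). Law invariant risk measures have the Fatou property. Adv. Math. Econ. 9.
- Kagrecha A, Nair J, Jagannathan K (2020). Constrained regret minimization for multi-criterion multi-armed bandits. arXiv:2006.09649.
- Kechris AS (1995). Classical Descriptive Set Theory. Springer.
- Kleinberg R, Slivkins A (2010). Sharp dichotomies for regret minimization in metric spaces. SODA.
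- Lai TL, Robbins H (1985). Asymptotically efficient adaptive allocation rules. Adv. Appl. Math. 6.
- Lattimore T, Szepesvári C (2020). Bandit Algorithms. Cambridge University Press.
- Michel T, Hajiabolhassan H, Ortner R (2023). Regret bounds for satisficing in multi-armed bandit problems. TMLR.
- Prashanth LA, Bhat SP (2022). A Wasserstein distance approach for concentration of empirical risk estimates. JMLR 23.
- Rader T (1963). The existence of a utility function to represent preferences. Rev. Econ. Stud. 30.
- Robbins H (1970). Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist. 41.
- Szörényi B, Busa-Fekete R, Weng P, Hüllermeier E (2015). Qualitative multi-armed bandits: a quantile-based approach. ICML.
- Zimin A, Ibsen-Jensen R, Chatterjee K (2014). Generalized risk-aversion in stochastic multi-armed bandits. arXiv:1405.0833.

## Appendix A: Upper bounds

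### A.1 Logarithmic regret: proof of Theorem 1

A non-optimal arm $k$ has $h(\theta_k)>h^*$, so lower semicontinuity gives $\delta(k)>0$.

Let $j$ be an arm with $h(\theta_j)=h^*$. Consider the event that
$$d(\hat g_n(l),\theta_l)<\rho(n)\quad\text{for all }n\le T\text{ and }l\in\{j,k\}.$$
By (1) and a union bound, it fails with probability at most $2/T$.

On this event, $\mathrm L(j)\le h^*$ at all times. Moreover, after $n$ pulls of arm $k$, its confidence ball lies within distance $2\rho(n)$ of $\theta_k$. If $2\rho(n)<\delta(k)$, then $\mathrm L(k)>h^*$ and arm $k$ is not pulled. Hence
$$N_k(T)\le \frac{4\log(cT^2)}{a\,\delta^2(k)}+1$$
on the event. Its complement adds at most $2$ to the expectation. ∎

### A.2 Nearly logarithmic regret: proof of Theorem 2

Let the surrogate $h$ be the pointwise limit of continuous functions $h_r$, and let compact sets $X_r$ increase to $X$. By compactness, there is $\varepsilon_r>0$ such that
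$$|h_r(x)-h_r(y)|\le1/r\quad\text{whenever }x\in X_r,\ y\in X,\ d(x,y)<\varepsilon_r.$$
Put $n=\lceil\omega(T)\log T\rceil$ and $\rho_T=\sqrt{\log(cT)/(an)}$, so that $\rho_T\to0$. Let $r=r(T)$ be the largest $r\le T$ with $\varepsilon_r>\rho_T$, or $1$ if there is none. Then $r(T)\to\infty$.

The policy pulls each arm $n$ times and then commits to an arm that minimizes $h_r(\hat g_n(k))$.

Fix an instance. For large $T$, all the $\theta_k$ lie in $X_r$. With probability at least $1-K/T$, all estimates are within $\rho_T$ of their targets, and then
$$|h_r(\hat g_n(k))-h(\theta_k)|\le 1/r+|h_r(\theta_k)-h(\theta_k)|\quad\text{for all }k.$$
The right side is deterministic and tends to zero. For large $T$, the selected arm therefore minimizes $h$ on this event, and so is optimal. Thus $R_T\le Kn+K$ for large $T$. ∎

### A.3 Bounded regret: proof of Theorem 3

We use restarted tests of power one (Robbins, 1970). Assume that $f$ takes two values, and let $G$ and $B$ be the sets on which it takes the smaller and the larger one. Both are $F_\sigma$, hence $\sigma$-compact.

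Choose compact sets $G_r\uparrow G$ and $B_r\uparrow B$ with $d(G_r,B_r)\ge1/r$. This is possible because disjoint compact sets have positive distance, and we may start with empty sets and repeat terms. Let
$$\eta_n=\sqrt{\log(4cn^2)/(an)}.$$
By (1), an estimate from $n$ samples has error at least $\eta_n$ with probability at most $1/(4n^2)$.

A *trial* of an arm first draws $r\ge1$ with probability $2^{-r}$. It then pulls the arm until the first $n$ with $d(\hat g_n,G_r)>\eta_n$, using only the samples of this trial. The policy runs trials of arms $1,\dots,K$ cyclically.

Suppose that the arm's attribute lies in $G$, say in $G_r$. Since $\sum_n1/(4n^2)<1/2$, its trial never ends with probability at least $2^{-r-1}$.

Suppose instead that the attribute lies in $B_i$. Its distance from $G_r$ is at least $1/\max(r,i)$. Since $\eta_n=o(n^{-1/3})$, there is a constant $C$ such that
$$2\eta_n<1/\max(r,i)\quad\text{whenever }n\ge C\max(r,i)^3.$$
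For such $n$, the trial continues beyond $n$ pulls with probability at most $1/(4n^2)$. Its expected length is therefore at most
$$\sum_r2^{-r}\big(C\max(r,i)^3+2\big)<\infty.$$

If no arm lies in $G$, the regret is zero. Otherwise the number of cycles is dominated by a geometric random variable. Each trial of a non-optimal arm uses fresh randomness and has finite expected length. The total expected number of non-optimal pulls is therefore finite. ∎

## Appendix B: Lower bounds

Fix a policy. On the instance $(F_x,F_y,\dots,F_y)$, write
$$u_1(x,y;T)=\mathbb E[N_1(T)],\qquad u_2(x,y;T)=T-u_1(x,y;T).$$
The regret equals $u_1$ if $f(y)<f(x)$, and $u_2$ if $f(x)<f(y)$.

The interaction can be generated from $T$ samples of $F_x$, $T$ samples of $F_y$, and the policy's own randomness. On a regular class, Pinsker's inequality shows that $x\mapsto F_x$ is continuous in total variation. Hence $u_1$ and $u_2$ are continuous on $X^2$ for each $T$. It follows that, for $i=1,2$ and $y\in X$, the set
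$$H_i(y)=\{z:\ u_i(y,z;T)=O(\log T)\}=\bigcup_{C\in\mathbb N}\ \bigcap_{T\ge2}\{z:\ u_i(y,z;T)\le C\log T\}$$
is $F_\sigma$.

**Lemma 1.** *Suppose that $u_1(y,z;T)\le C\log T$ for all large $T$, where $C>0$, and that $\mathrm{KL}(F_y,F_{y'})\le1/(2C)$. Then $z\notin H_2(y')$.*

*Proof.* Let $P$ and $P'$ be the laws of the interaction for $(y,z)$ and $(y',z)$. The divergence decomposition gives
$$\mathrm{KL}(P,P')=u_1(y,z;T)\,\mathrm{KL}(F_y,F_{y'}).$$
The Bretagnolle–Huber inequality gives $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $A$. (See Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2.) Taking $A=\{N_1(T)>T/2\}$, we obtain for large $T$
$$u_1(y,z;T)+u_2(y',z;T)\ge\frac T4e^{-\mathrm{KL}(P,P')}\ge\frac{\sqrt T}{4}.$$
The first term is $O(\log T)$, so the second is not. ∎

Call $(x,y)$ a *strict pair* if $f(x)<f(y)$. A function $\varphi:X\to[0,1]$ is *monotone* if $\varphi(x)\le\varphi(y)$ for every strict pair. It *separates* the pair if $\varphi(x)<\varphi(y)$.

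**Lemma 2.** *Suppose that $\varphi_1,\varphi_2,\dots$ are monotone and that each strict pair is separated by one of them. Then $h=\sum_n2^{-n}\varphi_n$ is a surrogate. If all $\varphi_n$ are l.s.c., or all are of Baire class one, then $h$ has the same property.*

*Proof.* For a strict pair, every term of $h(y)-h(x)$ is nonnegative and at least one is positive. Both classes of functions are closed under nonnegative linear combinations and uniform limits. ∎

A *jump* is a pair $\alpha<\beta$ of values of $f$ with no value of $f$ strictly between them. Jumps determine disjoint open intervals, so there are at most countably many. We also use the following observation:
$$\{f<\alpha\}\subseteq D\subseteq\{f\le\alpha\}\quad\Longrightarrow\quad\mathbf 1_{X\setminus D}\text{ is monotone}.\tag{2}$$

### B.1 Logarithmic regret: proof of Theorem 4

Fix a policy with logarithmic regret. We first show that
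$$z\in H_1(y)\quad\Longrightarrow\quad y\notin\overline{\{f<f(z)\}}.\tag{3}$$
Suppose that $u_1(y,z;T)\le C\log T$ for large $T$ and that $y$ lies in this closure. By regularity, there is $y'$ with $f(y')<f(z)$ and $\mathrm{KL}(F_y,F_{y'})\le1/(2C)$. The regret at $(y',z)$ is $u_2(y',z;T)$, which by Lemma 1 is not logarithmic. This contradiction proves (3).

*Condition (L1).* If $f(x)<f(y)$, the regret at $(y,x)$ is $u_1(y,x;T)$. Hence $x\in H_1(y)$, and (3) applies.

*Condition (L2).* Let $A=\{f\le f(x)\}$. If $A$ is closed, there is nothing to prove. Otherwise choose $y\in\overline A\setminus A$.

Every $z\in A$ has $f(z)<f(y)$, and so lies in $H_1(y)$. If $z\notin A$, then $A\subseteq\{f<f(z)\}$, so $y$ lies in the closure of the latter set. By (3), $z\notin H_1(y)$. Thus $A=H_1(y)$, which is $F_\sigma$.

*Constructing the surrogate.* We use two countable families of closed sets.

First, for rational $q$, let $D_q=\overline{\{f<q\}}$. Consider a strict pair $(x,y)$ with $x\notin D_q$. Then $f(x)\ge q$, so $D_q\subseteq\overline{\{f<f(x)\}}$, and (L1) gives $y\notin D_q$. Hence $\mathbf 1_{X\setminus D_q}$ is monotone.

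Suppose that $f(x)<f(w)<f(y)$ for some $w$, and choose a rational $q\in(f(x),f(w))$. Then $x\in D_q$, while (L1) applied to $(w,y)$ gives $y\notin D_q$. The first family therefore separates every strict pair whose values do not form a jump.

Second, let $(\alpha,\beta)$ be a jump. By (L2), $\{f\le\alpha\}=\bigcup_nC_n$ with each $C_n$ closed. Put
$$D_{\alpha,n}=C_n\cup\overline{\{f<\alpha\}}.$$
By (L1), this set lies in $\{f\le\alpha\}$. By (2), the indicator of its complement is monotone. Every pair with values $\alpha$ and $\beta$ is separated for some $n$.

Indicators of open sets are l.s.c., so Lemma 2 gives an l.s.c. surrogate. ∎

### B.2 Sublinear regret: proof of Theorem 5

We use the following theorem of Hurewicz (Kechris, 1995, Theorem 21.18).

> If a Borel subset $A$ of a Polish space is not $F_\sigma$, then the space contains a Cantor set $Z$ such that $Z\setminus A$ is countable and dense in $Z$.

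This applies to our $\sigma$-compact space $X$. Indeed, a set that is not $F_\sigma$ in $X$ fails to be $F_\sigma$ within one of countably many compact sets covering $X$.

Suppose that a policy has $\limsup_TR_T/T<1/2$ on every instance. We construct a surrogate of Baire class one. Regularity enters only through the following property:
$$\text{there are continuous }w_T:X^2\to\mathbb R\text{ with }w_T-u_2(\cdot,\cdot\,;T)/T\to0\text{ pointwise}.\tag{4}$$
On a regular class we may take $w_T=u_2/T$.

*Step 1: an $F_\sigma$ comparison relation.* Let
$$W=\Big\{(x,y):\ \limsup_Tw_T(x,y)<\tfrac12<\liminf_Tw_T(y,x)\Big\}.$$
This set is the union, over $j\ge1$, of the closed sets
$$\bigcap_{T\ge j}\Big\{(x,y):\ w_T(x,y)\le\tfrac12-\tfrac1j,\ \ w_T(y,x)\ge\tfrac12+\tfrac1j\Big\}.$$
By the assumption on the policy, $W$ contains every strict pair. It never contains both $(x,y)$ and $(y,x)$. Consequently,
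$$f(x)<f(y)\ \Longrightarrow\ (x,y)\in W\ \Longrightarrow\ f(x)\le f(y).\tag{5}$$
The sections $W^-(z)=\{x:(x,z)\in W\}$ and $W^+(z)=\{y:(z,y)\in W\}$ are $F_\sigma$, and
$$\begin{aligned}\{f<f(z)\}&\subseteq W^-(z)\subseteq\{f\le f(z)\},\\ \{f>f(z)\}&\subseteq W^+(z)\subseteq\{f\ge f(z)\}.\end{aligned}\tag{6}$$

*Step 2: pairs with no jump between them.* Consider rationals $p<q$ for which there exist points $z_t$, indexed by the dyadic rationals $t\in(0,1)$, such that $f(z_t)$ lies in $(p,q)$ and is strictly increasing in $t$. Fix one such family and define
$$\varphi_{p,q}(x)=\inf\{t:\ f(x)<f(z_t)\},\qquad\inf\emptyset=1.$$
This function is monotone. It equals $0$ on $\{f\le p\}$ and $1$ on $\{f\ge q\}$. By (6) and the density of the dyadic rationals,
$$\{\varphi_{p,q}<s\}=\bigcup_{t<s}W^-(z_t)\quad(0<s\le1),$$
$$\{\varphi_{p,q}>s\}=\bigcup_{t>s}W^+(z_t)\quad(0\le s<1).$$
These sets are $F_\sigma$, so $\varphi_{p,q}$ is of Baire class one.

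Let $(x,y)$ be a strict pair such that $[f(x),f(y)]$ contains no jump. The values of $f$ in this interval are densely ordered. We can thus choose values $\gamma,\gamma'$ of $f$ and rationals $p,q$ with
$$f(x)<p<\gamma<\gamma'<q<f(y).$$
Repeatedly inserting intermediate values between $\gamma$ and $\gamma'$ yields a family $(z_t)$. So $\varphi_{p,q}$ is defined, and it separates $(x,y)$.

*Step 3: one side of each jump is $F_\sigma$.* Let $(\alpha,\beta)$ be a jump. The Borel sets $A=\{f\le\alpha\}$ and $B=\{f\ge\beta\}$ partition $X$. Suppose that neither is $F_\sigma$. Hurewicz's theorem gives Cantor sets $Z_1$ and $Z_2$ such that $Z_1\cap B$ is countable and dense in $Z_1$, and $Z_2\cap A$ is countable and dense in $Z_2$.

The set $(Z_1\cap A)\times(Z_2\cap B)$ is comeagre in $Z_1\times Z_2$, and by (5) it lies in $W$. By the Baire category theorem, one of the closed sets forming $W$ contains a nonempty relatively open subset of $Z_1\times Z_2$. That subset meets the dense set $(Z_1\cap B)\times(Z_2\cap A)$. Thus $W$ contains a pair $(x,y)$ with $f(x)>f(y)$, contradicting (5).

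*Step 4: pairs on opposite sides of a jump.* Suppose that $A$ is $F_\sigma$, and choose $z$ with $f(z)=\alpha$. The $F_\sigma$ sets $A$ and $W^+(z)$ cover $X$. List the closed sets forming them in one sequence, and assign each point to the first set that contains it. Differences of closed sets are $F_\sigma$, so this partitions $X$ into $F_\sigma$ sets
$$D\subseteq A\qquad\text{and}\qquad X\setminus D\subseteq W^+(z).$$
By (6), $D$ contains $\{f<\alpha\}$.

Write $A=\bigcup_nC_n$ with each $C_n$ closed. Both $D\cup C_n$ and its complement are $F_\sigma$. The indicator of the complement is therefore of Baire class one, and it is monotone by (2). Every pair in $A\times B$ is separated for some $n$.

If instead $B$ is $F_\sigma$, apply the same construction to $-f$ and the transpose of $W$, and replace each resulting function $\varphi$ by $1-\varphi$.

Steps 2 and 4 provide countably many monotone functions of Baire class one that together separate all strict pairs. Lemma 2 completes the proof. ∎

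### B.3 Bounded regret: proof of Theorem 6

Suppose that $f(z)<f(y)$. Then $u_1(y,z;T)=o(\log T)$, so the constant $C$ in Lemma 1 may be taken arbitrarily small. Since all divergences are finite,
$$z\notin H_2(y')\quad\text{for every }y'\in X.\tag{7}$$
If some $y'$ had $f(y')<f(z)$, the regret guarantee would give $z\in H_2(y')$. Hence $f$ takes at most two values.

Suppose that it takes two, and define $G$ and $B$ as in Appendix A.3. The set $G$ is $F_\sigma$ by (L2). Fix $x\in G$. The regret guarantee gives $B\subseteq H_2(x)$, and (7) gives $G\cap H_2(x)=\emptyset$. So $B=H_2(x)$ is also $F_\sigma$, and $f$ is of Baire class one. ∎

## Appendix C: Applications

### C.1 General functionals: proof of Theorem 7

(a) Jouini et al. (2006) show that a law-invariant convex risk measure $\varrho$ on $L^\infty$ of a standard atomless probability space has the Fatou property. That is, if $Y_n\to Y$ almost surely and the $Y_n$ are uniformly bounded, then $\varrho(Y)\le\liminf_n\varrho(Y_n)$.

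Under the quantile coupling, weak convergence of distributions on $[0,1]$ becomes bounded almost sure convergence. So $\varrho$ is l.s.c. on the compact space $X$, and Theorem 1 applies with $h=\arctan\varrho$.

(b) Sublevel sets of relative entropy with respect to Lebesgue measure are weakly compact, so $X=\mathcal C$ is $\sigma$-compact. The upper bound is Theorem 2. For the converse, it suffices to verify (4), with $F_x=x$.

Averaging over the policy's randomness gives a measurable $\phi_T:[0,1]^{2T}\to[0,1]$ such that
$$u_2(F,F';T)/T=\int\phi_T\,d(F^{\otimes T}\otimes F'^{\otimes T}).$$
Choose a continuous $\psi_T:[0,1]^{2T}\to[0,1]$ within $e^{-3T}$ of $\phi_T$ in $L^1$ of Lebesgue measure. Let $w_T(F,F')$ be the corresponding integral of $\psi_T$. It is jointly weakly continuous.

Let $p$ and $p'$ be the densities of $F$ and $F'$. Where all $2T$ density factors are at most $e^T$, the joint density is at most $e^{2T}$. Hence
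$$\Big|w_T(F,F')-\frac{u_2(F,F';T)}{T}\Big|\le e^{-T}+T\,F(\log p>T)+T\,F'(\log p'>T).$$
The last two terms tend to zero, because $\log^+p$ and $\log^+p'$ are integrable under $F$ and $F'$ respectively. This proves (4), and Appendix B.2 applies. ∎

### C.2 The mean–variance model: proof of Corollary 2

Hoeffding's inequality for the first two moments gives (1). For $x=(m,v)\in X$, put $s=v/(m(1-m))\in(0,1]$ and
$$F_x=s^2\,\mathrm{Ber}(m)+(1-s^2)\,\mathrm B_x,\qquad \mathrm B_x=\mathrm{Beta}\Big(\frac ms,\frac{1-m}{s}\Big).$$
Both components have mean $m$. The variance of $F_x$ is therefore
$$m(1-m)\Big[s^2+(1-s^2)\frac{s}{1+s}\Big]=v.$$
The components live on the disjoint sets $\{0,1\}$ and $(0,1)$. For $y$ with parameters $m'$ and $s'$, and with $\mathrm{kl}$ denoting the Bernoulli divergence,
$$\mathrm{KL}(F_x,F_y)=\mathrm{kl}(s^2,s'^2)+s^2\,\mathrm{kl}(m,m')+(1-s^2)\,\mathrm{KL}(\mathrm B_x,\mathrm B_y).$$
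Each term tends to zero as $y\to x$, including when $s=1$. The sum is finite whenever $s'<1$. The class is therefore regular. It is strongly regular once the distributions with $s=1$, which are the Bernoulli distributions, are removed. ∎

### C.3 The entries of Table 1

For the upper bounds, take $X$ to be the compact set of all possible pairs $(m,v)$. For the lower bounds we may restrict to a strongly regular subclass. In rows 1–3 we use the Bernoulli distributions with $m\in(0,1)$. In rows 4 and 5 we use the distributions with $0<v<m(1-m)$.

Let $\chi$ be Thomae's function, equal to $1/q$ at a reduced fraction $p/q$ and to $0$ at irrationals. It is upper semicontinuous. Recall also that the irrationals in an interval do not form an $F_\sigma$ set.

1. The function $\chi(m)$ is a surrogate of Baire class one. Condition (L2) fails, since $\{f\le0\}$ is the set of irrationals.
2. The function $-\chi(m)$ is an l.s.c. surrogate. Since $f$ is not of Baire class one, Theorem 6 excludes regret $o(\log T)$.
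3. For any surrogate $h$, the set $\{m\in(1/2,1):h(m)<h(1/2)\}$ consists exactly of the irrationals in $(1/2,1)$. So $h$ is not of Baire class one, and Theorem 5 applies.
4. The function $f$ is upper semicontinuous, so Theorem 2 applies. Take $y=(1/2,\tau)$ and $x=(m,\tau/2)$ with $m$ slightly above $1/2$. Then $f(x)<f(y)$. However, $y$ is a limit of points $(1/2,v)$ with $v<\tau$, at which $f=1/2<f(x)$. So (L1) fails.
5. The function $f$ is l.s.c. and takes more than two values, so Theorems 1 and 6 apply.
6. A point and its complement are both $F_\sigma$, so Theorem 3 applies. ∎
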